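# Ensemble collapse of an affine invariant sampler for logistic regression on separable data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many particles the deterministic second-order sampler of Bhandari, Pidstrigach and Reich needs when the data are linearly separable, as they often are in the last layer of a trained network. For a Gaussian prior of variance $\tau^2\to\infty$, the threshold for following the mean-field limit at large times is $\tau^{2+o(1)}$. A smaller ensemble that starts among the separating parameters collapses, although the sampler inflates its covariance. With at most $\tau^{1-\varepsilon}$ particles, every equilibrium has size $\tau^{2/3+o(1)}$, whereas the posterior has size $\tau$. The decision boundary changes too. For linearly independent features, the mean-field limit maximizes the geometric mean of the margins and the collapsed ensemble maximizes their harmonic mean.

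*Keywords:* logistic regression, ensemble Kalman methods, mean-field limit, separable data, implicit bias.

## 1. Introduction

Bayesian inference for a parameter $\theta\in\mathbb R^D$ requires averages with respect to a posterior $\pi_{\rm post}\propto e^{-V}$. Ensemble Kalman methods replace these by averages over $J$ interacting particles, and are usually justified through the mean-field limit $J\to\infty$. Bhandari, Pidstrigach and Reich [2] proposed such a method for logistic regression, the deterministic second-order sampler. They proved convergence to its mean-field limit at rate $J^{-1/2}$ on bounded time intervals, and used it to quantify uncertainty in the last layer of neural networks.

A network trained to zero error has linearly separable last-layer features. The likelihood then has no maximizer, and the prior sets the size of the posterior. We ask how many particles the sampler needs in this situation, and what it computes when it has fewer.

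### 1.1. Logistic regression on separable data

Given features $\phi^n\in\mathbb R^D$ and labels $d^n\in\{0,1\}$, put $\phi_n=(2d^n-1)\phi^n$ for $n=1,\dots,N$. Let $\sigma(u)=1/(1+e^{-u})$ and $\psi=-\log\sigma$. With the prior $\mathcal N(0,\tau^2I)$,
$$
V(\theta)=\sum_{n=1}^N\psi(\langle\phi_n,\theta\rangle)+\frac{|\theta|^2}{2\tau^2}.
$$
We assume that the $\phi_n$ span $\mathbb R^D$ and that the cone of separating parameters
$$
K=\{x:\langle\phi_n,x\rangle>0\text{ for all }n\}
$$
is nonempty. Remark 3.7 discusses features that do not span.

The data are fixed and $\tau$ is large. By affine invariance, this is equivalent to fixing the prior and multiplying the features by $\tau$. By dominated convergence, the posterior law of $\theta/\tau$ tends to $\mathcal N(0,I)$ conditioned on $K$; see also [6]. The posterior mean thus has order $\tau$ and the covariance has order $\tau^2$.

### 1.2. Literature review

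The sampler of [2] is a deterministic version of a method in [14] and is related to the particle flow of [7]. The constant in its mean-field estimate depends on the prior and the time horizon in an unspecified way. Stein variational gradient descent with bilinear kernels also moves particles affinely, and time-uniform estimates for it are known for Gaussian targets [1, 11].

The mean-field limit of the sampler is the Fisher–Rao gradient flow of Gaussian variational inference. Chen et al. [5] and Lai and Chen [10] prove convergence rates for this flow, including local rates that are logarithmic in the condition number. The stochastic schemes in [10] use fresh samples at every step. The effect studied here comes from keeping the same particles.

On separable data, the posterior mode and gradient descent select the maximum-margin direction [15, 17]. Wenger et al. [20] obtain a related result for variational training with implicit regularization. Nickisch and Rasmussen [13] compare Gaussian approximations at large prior scale. Our limits are related to three known classifiers: ellipsoidal machines [16], analytic centre machines [19], and distance-weighted discrimination [12], which minimizes the sum of reciprocal margins. We know of no earlier ensemble-size threshold for the sampler of [2], nor of a description of its finite-ensemble equilibria.

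### 1.3. Outline and our contribution

We find three regimes for $J=\tau^\alpha$.

- For $\alpha<1$, every equilibrium has collapsed to size $\tau^{2/3+o(1)}$.
- For $1<\alpha<2$, a single observation already produces at least of order $J/\tau$ stable equilibria.
- For $\alpha>2$, the sampler approaches the mean-field equilibrium from any Gaussian initialization.

Our main theorem describes the collapse as a function of time, for every $\alpha<2$ and every data set as above. It shows that the exponent $2$ is sharp.

Section 2 recalls the dynamics and Section 3 states the results. Section 4 gives the consequences for prediction. The proofs are in the appendices.

## 2. Dynamical system formulation

Let $\mu_s$, $m_s$ and $P_s$ be the empirical measure, mean and covariance (normalized by $1/J$) of $\theta_s^1,\dots,\theta_s^J$. We always assume $P_0\succ0$, and we often omit the time $s$. The sampler of [2] is
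$$
\dot\theta^j=-Pg+\tfrac12(I-PH)(\theta^j-m),\tag{1}
$$
where
$$
g=\mu[\nabla V]=\frac m{\tau^2}-\sum_na_n\phi_n,\qquad H=\mu[\nabla^2V]=\frac I{\tau^2}+\sum_nh_n\phi_n\phi_n^{\rm T},
$$
with $a_n=\mu[\sigma(-\langle\phi_n,\cdot\rangle)]$ and $h_n=\mu[\sigma'(\langle\phi_n,\cdot\rangle)]$. Writing $\Lambda=P^{-1}$, we obtain
$$
\dot m=-Pg,\qquad \dot P=P-PHP,\qquad\dot\Lambda=H-\Lambda.\tag{2}
$$
Since $H$ is bounded above and below, solutions are global. An ensemble is an equilibrium exactly when $g=0$ and $H=\Lambda$.

The motion is affine. With the fixed vectors $z^j=P_0^{-1/2}(\theta_0^j-m_0)$, we have $\theta_s^j=m_s+A_sz^j$, where $A_sA_s^{\rm T}=P_s$. We call the set of invertible affine images of an ensemble its *orbit*. The radii
$$
\rho_+=\max_j|z^j|,\qquad\rho_-=\min_{|e|=1}\max_j\langle e,z^j\rangle
$$
depend only on the orbit. Set
$$
\rho=\sqrt{2\log J},\qquad\ell=(\rho\tau)^{2/3},\qquad L=\log\tau.
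$$
A sequence of ensembles is *round* if $J\to\infty$ and $\rho_\pm/\rho\to1$. Independent Gaussian draws, the initialization used in [2], are round in probability (Lemma A.1).

Constants $c,C>0$, and those implicit in $\asymp$, depend only on the features unless stated otherwise. For matrices, $\asymp$ refers to the semidefinite order. We write $|\phi|_Q^2=\phi^{\rm T}Q\phi$.

## 3. Theoretical results on the ensemble size

### 3.1. Analysing the mean-field system

The mean-field limit $\nu_s$ is the Gaussian whose moments solve (2), with all averages taken under $\nu_s$. Its equilibrium $\nu_*=\mathcal N(m_*,P_*)$ minimizes
$$
F(q)=q[V]-\tfrac12\log\det P,\qquad q=\mathcal N(m,P).
$$
The minimizer is unique because $F$ is coercive and strictly convex in $(m,P^{1/2})$; compare [4].

For $x\in K$, let $\mathcal Q(x)$ maximize $\det Q$ over $Q\succ0$ subject to
$$
|\phi_n|_Q\le\langle\phi_n,x\rangle,\qquad n=1,\dots,N.\tag{3}
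$$
This matrix describes the largest ellipsoid in $\overline K$ with centre $x$. Put $W(x)=\frac12\log\det\mathcal Q(x)$.

The constraints are linear in $Q$ after squaring. By the Karush–Kuhn–Tucker conditions, as in John's theorem [8], a feasible $Q$ equals $\mathcal Q(x)$ if and only if
$$
Q^{-1}=\sum_n\lambda_n\phi_n\phi_n^{\rm T}\tag{4}
$$
for weights $\lambda_n\ge0$ that vanish whenever (3) is strict. Let $\mathcal L(x)$ be the closed convex set of these weights. Define
$$
x_{\rm vol}=\arg\min_K\Big\{\tfrac12|x|^2-W(x)\Big\},\qquad x_{\rm har}=\arg\min_KU,\quad U(x)=\tfrac12|x|^2+\sum_n\frac1{\langle\phi_n,x\rangle}.
$$
Both objectives are strictly convex and tend to infinity at $\partial K$ and at infinity (see Lemma A.2).

If $N=D$, then $\lambda_n=\langle\phi_n,x\rangle^{-2}$ and $W(x)=\sum_n\log\langle\phi_n,x\rangle+\text{const}$. In that case the direction of $x_{\rm vol}$ maximizes the geometric mean of the margins $\langle\phi_n,x\rangle/|x|$. The direction of $x_{\rm har}$ maximizes their harmonic mean.

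**Proposition 3.1.** *As $\tau\to\infty$, we have $m_*/\tau\to x_{\rm vol}$ and $2L\,P_*/\tau^2\to\mathcal Q(x_{\rm vol})$.*

The mean-field limit therefore has the scale of the posterior, up to a logarithm in the covariance.

### 3.2. Statement of results

Small ensembles have no equilibrium on that scale.

**Theorem 3.2 (equilibria).** *Every orbit contains an equilibrium. If $J\rho_+\le c\tau$, then every equilibrium in the orbit has all its particles in $K$ and satisfies*
$$
c(\rho_-\tau)^{2/3}\le|m|\le C(\rho_+\tau)^{2/3},\qquad \frac{c\tau^2}{|m|}I\preceq P\preceq\frac{C|m|^2}{\rho_-^2}I.
$$
*For a round sequence of equilibria with $J\rho/\tau\to0$, every limit point $(x,Q)$ of $(m/\ell,\ell P/\tau^2)$ satisfies*
$$
x\in K,\qquad Q=\mathcal Q(x),\qquad x=\sum_n\lambda_n\phi_n\ \text{ for some }\lambda\in\mathcal L(x).
$$
*If $N=D$, then $m/\ell\to x_{\rm har}$.*

For fixed $J$, this gives $|m|\asymp\tau^{2/3}$ and $P\asymp\tau^{4/3}I$ for any shape of the ensemble, with constants depending on $J$.

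We turn to the dynamics. For a fixed $\kappa\ge1$, say that an ensemble *starts inside* if
$$
|m_0|\le\kappa\tau,\qquad\min_{n,j}\langle\phi_n,\theta_0^j\rangle\ge\tau/\kappa,\qquad P_0\succeq I/\kappa,\qquad\operatorname{cond}(P_0)\le\kappa.
$$
By Proposition 3.1 and the Gaussian maximum bound in the proof of Lemma A.1, this holds with probability tending to one, for a suitable $\kappa$, in the following cases with $J\to\infty$:

- $J\le\tau^2$ draws from $\mathcal N(\tau x_0,I)$, where $x_0\in K$ is fixed;
- $J\le\tau^{1-\varepsilon}$ draws from the mean-field equilibrium $\nu_*$ itself.

**Theorem 3.3 (collapse).** *Fix $\varepsilon>0$. Consider a round sequence of ensembles that start inside, with $\tau\to\infty$ and $J\le\tau^{2-\varepsilon}$. The following hold for large $\tau$, with constants depending only on the features and $\kappa$.*

*(a) Let $T=c_0\min\{\ell,\tau^2/J\}$, where $c_0$ is a small constant. All particles stay in $K$ up to time $T$, and*
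$$
|m_s|\asymp\frac{\rho\tau}{\sqrt s},\qquad P_s\asymp\frac{\tau^2}sI\qquad\text{for }L^2\le s\le T.
$$

*(b) If $J\le\tau^{4/3-\varepsilon}$, all particles stay in $K$ forever, and*
$$
|m_s|\asymp\ell,\qquad P_s\asymp\frac{\tau^2}\ell I\qquad\text{for all }s\ge T.
$$
*Moreover, $\sup_{s\ge T}\|\ell P_s/\tau^2-\mathcal Q(m_s/\ell)\|\to0$.*

*(c) If in addition $N=D$, then $\lim_{\tau\to\infty}\limsup_{s\to\infty}|m_s/\ell-x_{\rm har}|=0$.*

*Idea of the proof.* For a wide Gaussian, $a_n$ comes from all the mass beyond the $n$th face of $K$, whereas $h_n$ comes from a slab of unit width. Hence $h_n\ll a_n$. An ensemble contained in $K$ has $h_n\asymp a_n$ instead.

A single particle at a face contributes about $1/J$ to $H$. If $P\gg J$, this contracts the whole ensemble before the particle can cross. No particle is ever misclassified, so the data exert almost no force on the mean, and the prior draws the ensemble towards the apex of the cone. Up to logarithms, this ends when
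$$
|m|/\tau^2\approx a_n\approx h_n\approx P^{-1}\approx|m|^{-2},
$$
that is, at $|m|\approx\tau^{2/3}$. The proof, in Appendix C.3, combines a maximum principle with an averaging argument.

Large ensembles behave as intended. Write $q_s=\mathcal N(m_s,P_s)$.

**Theorem 3.4 (large ensembles).** *Let $\tau\ge3$ and $J\ge C\tau^2L^5$. Draw the initial particles independently from any nondegenerate Gaussian. With probability at least $1-2/J$,*
$$
{\rm KL}(q_s\,\|\,\nu_*)\le C\,\frac{\tau^2L^2\log J}J
$$
*for all sufficiently large $s$. If $P_0\preceq2\tau^2I$, it suffices that $s\ge CL^4(F(q_0)-F(\nu_*))+CL\log J$.*

**Corollary 3.5 (threshold).** *Fix $x_0\in K$ and draw $J=\lfloor\tau^\alpha\rfloor$ particles independently from $\nu_0=\mathcal N(\tau x_0,I)$. As $\tau\to\infty$, in probability,*
$$
\sup_{s\ge L^6}d_{\rm TV}(q_s,\nu_s)\longrightarrow\begin{cases}1,&0<\alpha<2,\\0,&\alpha>2.\end{cases}
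$$

*Proof.* We have $F(\nu_*)\ge-DL$ and $F(\nu_0)\le C$, with constants now depending on $x_0$ and $\alpha$. With probability tending to one, also $F(q_0)\le C$. Inequality (15) in Appendix C.4 holds for $\nu_s$ with $\delta=0$. Together with Lemma A.5 and Pinsker's inequality, it gives $\sup_{s\ge L^6}d_{\rm TV}(\nu_s,\nu_*)\to0$.

For $\alpha>2$, apply Theorem 3.4. For $\alpha<2$, take $s=L^6$. Then $\theta/\tau$ concentrates at $0$ under $q_s$ by Theorem 3.3(a), and at $x_{\rm vol}\ne0$ under $\nu_s$ by Proposition 3.1. ∎

The last result shows that the exponent $1$ in the hypothesis on $J$ in Theorem 3.2 cannot be raised. It also shows that stable spurious equilibria persist up to the threshold.

**Proposition 3.6 (intermediate ensembles).** *Let $D=N=1$ and $\phi_1=1$. Take $J=\lfloor\tau^\alpha\rfloor$ independent Gaussian particles, where $1<\alpha<2$. Fix $x>0$ and $\max\{\alpha/2,2-\alpha\}<\gamma\le1$. With probability tending to one, the flow on their orbit has an exponentially stable equilibrium with $m=(x+o(1))\tau^\gamma$, and it has at least $J/(2\tau)$ exponentially stable equilibria in total.*

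**Remark 3.7.** Suppose the features span a proper subspace $\mathcal S$. At any equilibrium, finite or mean-field, $m\in\mathcal S$ and $P$ is block diagonal, with block $\tau^2I$ on $\mathcal S^\perp$. The projection onto $\mathcal S$ is an equilibrium of the problem in $\mathcal S$. Projection does not increase $\rho_+$ or decrease $\rho_-$. Proposition 3.1 and Theorem 3.2 therefore apply to the projections, and the condition $N=D$ becomes linear independence of the features.

## 4. Application to predictive uncertainty

Last-layer inference is meant to remove overconfidence away from the training data [2, 9]. At a test feature $\phi$, the predicted class probability is the average of $\sigma(\langle\phi,\theta\rangle)$.

Under $\nu_*$, the variable $\theta/\tau$ concentrates at $x_{\rm vol}$. The prediction therefore tends to $1$ if $\langle\phi,x_{\rm vol}\rangle>0$, and to $0$ if this product is negative. For the round equilibria of Theorem 3.2 with $N=D$, the variable $\theta/\ell$ has mean tending to $x_{\rm har}$ and covariance $O(\rho^{-2})$. By Chebyshev's inequality, their prediction tends to $1$ or $0$ according to the sign of $\langle\phi,x_{\rm har}\rangle$. The same holds at large times in Theorem 3.3(c).

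For example, let $\phi_1=(1,0)$ and $\phi_2=(0,8)$. Then $x_{\rm vol}=(1,1)$ and $x_{\rm har}=(1,\frac12)$. At $\phi=(-2,3)$ we obtain the following.

| Distribution | Order of mean | Order of covariance | Limiting prediction |
|---|---|---|---|
| Posterior | $\tau$ | $\tau^2$ | $\frac2\pi\arctan\frac32\approx0.63$ |
| Mean-field equilibrium | $\tau$ | $\tau^2/\log\tau$ | $1$ |
| Round equilibria, $J\le\tau^{1-\varepsilon}$ | $\tau^{2/3}(\log J)^{1/3}$ | $\tau^{4/3}(\log J)^{-1/3}$ | $0$ |

The ensemble and its own mean-field limit become certain of opposite labels, at a point where the posterior remains uncertain.

## 5. Conclusions

On separable data, the sampler needs an ensemble of size $\tau^{2+o(1)}$, even in dimension one. The collapse can be removed by evaluating $a_n$ and $h_n$ under $q_s$, where they are one-dimensional Gaussian integrals. The moments then solve the mean-field equations for any $J\ge D+1$, although the overconfidence caused by Proposition 3.1 remains.

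Our results concern continuous time and fixed data. We have not determined the logarithmic factors at the threshold, and we do not treat the homotopy method of [2]. For small ensembles that do not start inside, Theorem 3.2 describes every state in which the particles can stop, but we have not proved that they stop.

## Appendix A. Preliminary lemmas

**Lemma A.1.** *Every ensemble satisfies $1\le\rho_+\le\sqrt J$ and $\rho_-\rho_+\ge1$. For independent draws from a nondegenerate Gaussian, $\rho_\pm/\rho\to1$ in probability as $J\to\infty$.*

*Proof.* For a unit vector $e$, the numbers $t^j=\langle e,z^j\rangle$ have mean zero and variance one. This gives the bounds on $\rho_+$. Averaging $(\max_it^i-t^j)(t^j+\rho_+)\ge0$ over $j$ gives $\rho_+\max_it^i\ge1$.

For the last claim we may use standard Gaussian draws $\zeta^j$, whose empirical mean and covariance tend to $0$ and $I$. Fix $\eta>0$. By Gaussian tail estimates, with probability tending to one, $\max_j|\zeta^j|\le(1+\eta)\rho$ and $\max_j\langle e,\zeta^j\rangle\ge(1-\eta)\rho$ for all $e$ in a fixed finite $\eta$-net of the sphere. Let $\eta\to0$. ∎

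**Lemma A.2.** *The map $\mathcal Q$ is continuous on $K$, and $W\to-\infty$ at every point of $\partial K$. For $x,x'\in K$,*
$$
W(x')\le W(x)+\langle\mathcal Q(x)^{-1}x,\,x'-x\rangle.\tag{5}
$$
*In particular, $W$ is concave.*

*Proof.* Since the features span, (3) implies $\|Q\|\le C|x|^2$. The smallest eigenvalue of $\mathcal Q(x)$ tends to zero at $\partial K$, so $W\to-\infty$ there. For any $\eta\in(0,1)$, the matrix $(1-\eta)\mathcal Q(x)$ is feasible at all points near $x$. Continuity now follows from uniqueness of the maximizer.

For (5), choose linear coordinates with $\mathcal Q(x)=I$ and take $\lambda\in\mathcal L(x)$. Then $|\phi_n|=\langle\phi_n,x\rangle$ whenever $\lambda_n>0$, so (4) gives $|x|^2=D$. With $B=\mathcal Q(x')^{1/2}$,
$$
W(x')\le\operatorname{tr}B-D=\sum_n\lambda_n\phi_n^{\rm T}B\phi_n-D\le\sum_n\lambda_n\langle\phi_n,x\rangle\langle\phi_n,x'\rangle-D=\langle x,x'-x\rangle.\qquad∎
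$$

The next lemma is a version of the classical uniform bound for weighted least squares [18].

**Lemma A.3.** *Let $P^{-1}=M+\sum_kt_k\phi_k\phi_k^{\rm T}$, where $t_k\ge0$, $M\succ0$ and $\operatorname{cond}(M)\le\kappa$. Then $|P\phi_n|\le C\sqrt\kappa\,|\phi_n|_P^2$.*

*Proof.* The vector $y=P\phi_n/|\phi_n|_P^2$ minimizes $y^{\rm T}P^{-1}y$ subject to $\langle\phi_n,y\rangle=1$. It lies in one of the finitely many closed cones obtained by prescribing the signs of all $\langle\phi_k,\cdot\rangle$. Fix a finite set of generators for each cone.

Write $y$ as a nonnegative combination of generators, and obtain $y'$ by deleting those orthogonal to $\phi_n$. Then $\langle\phi_n,y'\rangle=1$. This bounds the remaining coefficients, so $|y'|\le C$. Also $|\langle\phi_k,y'\rangle|\le|\langle\phi_k,y\rangle|$ for all $k$. Minimality of $y$ forces $y^{\rm T}My\le y'^{\rm T}My'$, and hence $|y|\le C\sqrt\kappa$. ∎

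**Lemma A.4.** *For independent Gaussian initial particles, with probability at least $1-2/J$,*
$$
\big|\sqrt{\mu_s[f]}-\sqrt{q_s[f]}\big|\le C\sqrt{\log J/J}
$$
*for all $s\ge0$ and all $f=\sigma\circ l$ or $f=\sigma'\circ l$ with $l$ affine.*

*Proof.* The pair $(\mu_s,q_s)$ is an affine image of $(\mu_0,q_0)$. We may therefore take $s=0$ and sampling law $\nu=\mathcal N(0,I)$. Put $\eta=C\sqrt{\log J/J}$.

The relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1] give, for a class of sets of fixed finite VC dimension and with probability at least $1-1/J$,
$$
|\mu_0(B)-\nu(B)|\le\eta\sqrt{\mu_0(B)+\nu(B)}\quad\text{for every }B\text{ in the class}.
$$
The superlevel sets of $f$ are half-spaces or slabs, which form such a class. Integrating over the levels in $[0,1]$ and using Jensen's inequality gives $|\mu_0[f]-\nu[f]|\le\eta\sqrt{\mu_0[f]+\nu[f]}$. Hence $|\sqrt{\mu_0[f]}-\sqrt{\nu[f]}|\le\eta$.

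With probability at least $1-1/J$, we also have $|m_0|+\|P_0-I\|\le\eta$. We may assume that $\eta$ is small, since otherwise the claim is trivial. As $0\le f\le1$,
$$
\big|\sqrt{q_0[f]}-\sqrt{\nu[f]}\big|\le\|\sqrt{q_0}-\sqrt\nu\|_{L^2}\le{\rm KL}(q_0\|\nu)^{1/2}\le C\eta.\qquad∎
$$

For $q=\mathcal N(m,P)$, put $\mathcal E=F(q)-F(\nu_*)$ and
$$
\hat g^q=P^{1/2}q[\nabla V],\qquad\hat H^q=P^{1/2}q[\nabla^2V]P^{1/2},\qquad\Gamma^2=|\hat g^q|^2+\|\hat H^q-I\|_{\rm Fr}^2.
$$
The logarithmic local rate in the next lemma is known from [5, 10]. We include a proof because we need it on a neighbourhood of inverse polylogarithmic size.

**Lemma A.5.** *For $\tau\ge3$, every nondegenerate Gaussian $q$ satisfies $\Gamma^2\ge c\min\{L^{-4},\mathcal E/L\}$. If $\mathcal E\le cL^{-3}$, then ${\rm KL}(q\|\nu_*)\le CL\mathcal E$.*

*Proof.* We may assume $\Gamma\le\frac12$. Let $\hat V(z)=V(m+P^{1/2}z)$ and $Z\sim\mathcal N(0,I)$. For symmetric $B\succ-I$, set
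$$
f(y,B)=\mathbb E\hat V(Y)-\log\det(I+B),\qquad Y=y+(I+B)Z.
$$
Up to a constant, $f$ represents $F$ on all nondegenerate Gaussians. It is convex, and Gaussian integration by parts gives $|\nabla f(0)|=\Gamma$.

Since $P/\tau^2\preceq\hat H^q\preceq\frac32I$, we have $0\preceq\nabla^2\hat V\preceq C\tau^2I$. Also $\hat H^q\succeq\frac12I$. For $R^2=CL$ with $C$ large, it follows that
$$
\mathbb E[\nabla^2\hat V(Z)\mathbf 1_{|Z|\le R}]\succeq\tfrac14I.
$$
Let $|(y,B)|\le c_1/L$ with $c_1$ small. On $\{|Y|\le R\}$, the density of $Y$ is at least half the standard Gaussian density, and $|Z|\le2R$. Using $|a+b|_M^2\ge\frac12|a|_M^2-|b|_M^2$ for $M\succeq0$, we get
$$
\mathbb E\,|y'+B'Z|^2_{\nabla^2\hat V(Y)}\ge\tfrac1{16}|y'|^2-3DR^2\|B'\|_{\rm Fr}^2.
$$
The left side is the second derivative of $\mathbb E\hat V(Y)$ in the direction $(y',B')$. It is nonnegative, so the bound remains true with its right side divided by $12DR^2$. The logarithmic term contributes at least $\frac12\|B'\|_{\rm Fr}^2$. Thus $f$ is $(c_2/L)$-strongly convex on the ball of radius $c_1/L$.

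If $\Gamma<c_1c_2/(2L^2)$, then $f>f(0)$ on the boundary of this ball. The global minimizer is therefore inside it, and $\mathcal E\le L\Gamma^2/(2c_2)$. This proves the first claim.

For the second, centre the construction at $\nu_*$, where $\Gamma=0$. By convexity, $\mathcal E\le cL^{-3}$ places the parameters $(y,B)$ of $q$ in the ball. There ${\rm KL}(q\|\nu_*)\le C|(y,B)|^2\le CL\mathcal E$. ∎

## Appendix B. Notation for the proofs

Fix $v$ with $\langle\phi_n,v\rangle\ge1$ for all $n$. The mean and standard deviation of the $n$th logit are $b_n=\langle\phi_n,m\rangle$ and $p_n=|\phi_n|_P$. With the unit vectors $e_n=A^{\rm T}\phi_n/p_n$, the individual logits are
$$
u_n^j=\langle\phi_n,\theta^j\rangle=b_n+p_n\langle e_n,z^j\rangle.
$$
Since $\sigma'(u)=\sigma(u)\sigma(-u)$ and $\sigma(-u_n^j)\le Ja_n$, every ensemble satisfies
$$
(1-Ja_n)a_n\le h_n\le a_n\le e^{-b_n+\rho_+p_n}.\tag{6}
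$$
If all particles lie in $K$, then
$$
a_n\le2h_n,\qquad\rho_-p_n\le b_n,\qquad\|P\|\le C|m|^2/\rho_-^2.\tag{7}
$$
The last bound uses that the features span.

We also use the scaled variables
$$
x=\frac m\ell,\qquad Q=\frac{\ell P}{\tau^2}=\frac{\rho^2P}{\ell^2},\qquad\lambda_n=\frac{\tau^2h_n}\ell.
$$
In these variables, (2) becomes
$$
\ell\dot x=Q\Big(\sum_n\frac{a_n}{h_n}\lambda_n\phi_n-x\Big),\qquad\frac{d}{ds}Q^{-1}=\frac I\ell+\sum_n\lambda_n\phi_n\phi_n^{\rm T}-Q^{-1}.\tag{8}
$$
For ensembles in $K$, the bounds (6) and (7) give
$$
\frac{\rho_-}\rho|\phi_n|_Q\le\langle\phi_n,x\rangle,\qquad\lambda_n\le\frac{\tau^2}{\ell}\exp\Big(-\ell\Big[\langle\phi_n,x\rangle-\frac{\rho_+}\rho|\phi_n|_Q\Big]\Big).\tag{9}
$$
Limits of round ensembles in $K$ therefore satisfy (3), and their weights vanish where (3) is strict.

## Appendix C. Proofs for the deterministic second-order sampler

### C.1. The mean-field equilibrium

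*Proof of Proposition 3.1.* In this proof only, put $r=\sqrt{2L}$, $x=m/\tau$ and $Q=r^2P/\tau^2$. Up to a constant, $F$ equals
$$
F_\tau(x,Q)=\tfrac12|x|^2-\tfrac12\log\det Q+\frac{\operatorname{tr}Q}{2r^2}+\sum_n\mathbb E\psi(b_n+p_nZ),
$$
where $Z\sim\mathcal N(0,1)$, $b_n=\tau\langle\phi_n,x\rangle$ and $p_n=\tau|\phi_n|_Q/r$. Let $F_\infty$ be the sum of the first two terms. Its unique minimizer subject to (3) is $(x_{\rm vol},\mathcal Q(x_{\rm vol}))$.

First fix $(x,Q)$ with all inequalities in (3) strict. From $\psi(u)\le\tau^{-1}+(L-u)_+$ we get
$$
\mathbb E\psi(b_n+p_nZ)\le\tau^{-1}+p_n\exp\Big(-\frac{(b_n-L)^2}{2p_n^2}\Big)\to0.
$$
Hence $\limsup_{\tau\to\infty}\min F_\tau$ is at most the constrained minimum of $F_\infty$.

Now let $(x,Q)$ minimize $F_\tau$. The second and third terms of $F_\tau$ sum to at least $-D\log r$, so each expectation is at most $C+D\log r$. Fix $\eta\in(0,1)$ and put $t=(1-\eta)r$. Since $\psi(u)\ge(-u)_+$, for large $\tau$ we have
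$$
\mathbb E\psi(b_n+p_nZ)\ge(tp_n-b_n)_+\,\mathbb P(Z\le-t)\ge(tp_n-b_n)_+\,\tau^{\eta-1}.
$$
Therefore $(1-\eta)|\phi_n|_Q\le\langle\phi_n,x\rangle+o(1)$, and in particular $\|Q\|\le C(1+|x|^2)$. Together with $F_\infty\le F_\tau\le C$, this bounds $x$, $Q$ and $Q^{-1}$. Every limit point satisfies (3) and attains the constrained minimum of $F_\infty$. ∎

### C.2. Equilibria of small ensembles

*Proof of Theorem 3.2.* For $\Lambda\succ0$, let $m(\Lambda)$ minimize the strongly convex function $\sum_jV(m+\Lambda^{-1/2}z^j)$. Send $\Lambda$ to the matrix $H$ of the resulting ensemble. This is a continuous self-map of the compact convex set
$$
\Big\{\tau^{-2}I\preceq\Lambda\preceq\tau^{-2}I+\tfrac14\sum_n\phi_n\phi_n^{\rm T}\Big\}.
$$
Brouwer's theorem gives a fixed point, and hence an equilibrium.

Consider any equilibrium, and put $\xi_n=\tau^2a_n$ and $\xi=\sum_n\xi_n$. Then $m=\sum_n\xi_n\phi_n$ and $\xi\le\langle v,m\rangle$, so $|m|\asymp\xi$. By (6), $b_n\le\rho_+p_n+\log(\tau^2/\xi_n)$. Thus
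$$
c\xi^2\le|m|^2=\sum_n\xi_nb_n\le\rho_+\sum_n\xi_np_n+2L\xi+N.\tag{10}
$$
Since $P\preceq\tau^2I$, this first gives $\xi\le C\rho_+\tau$. Hence
$$
\sigma(-u_n^j)\le Ja_n\le CJ\rho_+/\tau<\tfrac12
$$
if the constant in the hypothesis is small. All particles lie in $K$, and (7) applies.

It follows that $\sum_n\xi_np_n^2\le2\tau^2\operatorname{tr}(PH)=2D\tau^2$. By Cauchy–Schwarz, (10) improves to
$$
\xi^2\le C(\rho_+\tau\sqrt\xi+L\xi+1).
$$
This gives $|m|\le C(\rho_+\tau)^{2/3}$.

Next, $\Lambda=H\preceq C\tau^{-2}(1+|m|)I$. Comparison with (7) gives $|m|^2(1+|m|)\ge c(\rho_-\tau)^2$. As $\rho_-\tau\ge\tau/\rho_+\ge1$, the lower bound on $|m|$ follows, and so do the bounds on $P$.

For a round sequence with $J\rho/\tau\to0$, the quantities $x,Q,Q^{-1},\lambda$ are therefore bounded, and $a_n/h_n\to1$ by (6). Pass to the limit in (9) and in the stationary form of (8). This gives $x\in K$, the optimality conditions (3)–(4), and $x=\sum_n\lambda_n\phi_n$. For $N=D$, the last equation is $\nabla U(x)=0$. ∎

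### C.3. The collapse

*Proof of Theorem 3.3.* Put $w_n=h_np_n^2$ and $\beta=\min_nb_n$. Let $S\le\infty$ be the first time at which one of the inequalities
$$
\min_{n,j}u_n^j>1,\qquad\max_nw_n<8,\qquad|m|<2\kappa\tau,\qquad\beta>20\rho\sqrt J\tag{11}
$$
fails. All four hold initially for large $\tau$. For the second, note that $w_n\le C\tau^2e^{-\tau/\kappa}$ at time zero. Up to time $S$, the weak forms of (11) hold, and so does (7). Steps 1 and 2 show that only the fourth inequality can fail at $S$.

**Step 1: no particle reaches a face.** If $b_n\le2\rho_+p_n$, then $h_nb_n^2\le32\rho_+^2$. Otherwise (6) gives $h_nb_n^2\le b_n^2e^{-b_n/2}\le3$. In both cases,
$$
h_nb_n^2\le40\rho^2.\tag{12}
$$
Consequently $\sigma'(u_n^j)\le Jh_n\le\frac1{10}<\sigma'(1)$. The first inequality in (11) cannot fail.

Suppose that $w_n=8$ at time $S$. Then $p_n^2\ge80J$. By (1),
$$
\dot u_n^j=\dot b_n+\tfrac12p_n\langle e_n,(I-G)z^j\rangle,\qquad G=A^{\rm T}HA=\sum_kw_ke_ke_k^{\rm T}+\frac{A^{\rm T}A}{\tau^2}.
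$$
Here $\|G\|\le C$ and $\langle e_n,Ge_n\rangle\ge8$. Since $a_kp_k\le2\sqrt{h_kw_k}\le C$, we have
$$
|\dot b_n|\le p_n\Big(\sum_ka_kp_k+\|P\|^{1/2}|m|/\tau^2\Big)\le Cp_n.
$$
In particular, $|\dot u_n^j|\le Cp_n\rho$ for every $j$.

Call $j$ *extreme* if $u_n^j\le\min_iu_n^i+p_n$. Such a particle has $\langle e_n,z^j\rangle\le1-\rho_-$ and $|z^j|\le\rho_+$. Roundness gives $|z^j+\rho e_n|=o(\rho)$, uniformly over extreme $j$. Hence
$$
\dot u_n^j\ge\tfrac12p_n\rho\,(8-1-o(1))\ge3p_n\rho.
$$
For $u\ge1$, both $\sigma'(u)$ and $-\sigma''(u)$ lie between $ce^{-u}$ and $e^{-u}$. The sum of $e^{-u_n^j}$ over the other particles is at most $Je^{-p_n}=o(1)$ times the sum over the extreme ones. It follows that
$$
\dot h_n=\frac1J\sum_j\sigma''(u_n^j)\dot u_n^j\le-cp_n\rho\,h_n.
$$
By (2), $\frac d{ds}p_n^2\le p_n^2$. Thus $\dot w_n\le(1-cp_n\rho)w_n<0$ at $S$, which is impossible at a first hitting time. The second inequality in (11) cannot fail.

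**Step 2: the mean contracts.** Integration of (2) gives
$$
\Lambda_s=e^{-s}\Lambda_0+\frac{1-e^{-s}}{\tau^2}I+\sum_n\Big(\int_0^se^{t-s}h_n(t)\,dt\Big)\phi_n\phi_n^{\rm T}.\tag{13}
$$
The sum of the first two terms has condition number at most $\kappa$. Lemma A.3 gives $|P\phi_n|\le Cp_n^2$, and so $a_n|P\phi_n|\le Cw_n\le C$.

Let $\chi=m^{\rm T}\Lambda m$. By (2), (7) and (12),
$$
\dot\chi=-\chi-\frac{|m|^2}{\tau^2}+\sum_n(2a_nb_n+h_nb_n^2)\le-\chi+C\rho^2.
$$
Since $\chi_0\le\kappa^3\tau^2$, we have $\chi_s\le C\rho^2$ for $s\ge2L$. By Cauchy–Schwarz, $m^{\rm T}Pm\ge|m|^4/\chi$. Therefore $\frac d{ds}|m|\le C$ up to time $S$, and
$$
\frac d{ds}|m|\le C-c\frac{|m|^3}{\ell^3}\qquad\text{for }2L\le s\le S.
$$
As $L$ and $\ell$ are $o(\tau)$, the third inequality in (11) cannot fail. Comparison with the corresponding differential equation also gives
$$
|m_s|\le C\ell+C\ell^{3/2}(s-2L)^{-1/2}\qquad\text{for }2L<s\le S.\tag{14}
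$$

**Step 3: proof of (a).** We have $|\dot b_n|\le|P\phi_n||g|\le Cp_n^2|g|$. Using (7) and (12),
$$
\Big|\frac d{ds}\frac1{b_n}\Big|\le C\Big(\frac{|m|}{\ell^3}+\frac1{\beta^2}\Big).
$$
Fix $t\in[L^2,c_0\ell]$ and let $s\le\min\{t,S\}$. By (11) and (14), $\int_0^s|m|\le C\ell^{3/2}\sqrt t$. Moreover, $1/\beta_0\le\kappa\rho\,\ell^{-3/2}\le C\sqrt t\,\ell^{-3/2}$. Hence
$$
\frac1{\beta_s}\le C_1\sqrt t\,\ell^{-3/2}+C_1\int_0^s\frac1{\beta^2},
$$
where $C_1$ does not depend on $c_0\le1$. If $C_1^2c_0^{3/2}\le\frac12$, comparison with $\dot y=C_1y^2$ yields
$$
\beta_s\ge\frac{\rho\tau}{2C_1\sqrt t}\qquad\text{for }s\le\min\{t,S\}.
$$
For $t=T$ and $c_0$ small, this exceeds $20\rho\sqrt J$. Thus $S>T$.

For $t\in[L^2,T]$, the same bound and (14) give $|m_t|\asymp\beta_t\asymp\rho\tau/\sqrt t$. The upper bound on $P_t$ follows from (7). By (12), $h_n(s)\le Ct/\tau^2$ for all $s\le t$. Then (13) gives $\Lambda_t\preceq Ct\tau^{-2}I$, which completes (a).

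**Step 4: averaging.** Assume from now on that $J\le\tau^{4/3-\varepsilon}$. Then $T=c_0\ell$ and $\rho\sqrt J=o(\ell)$. By (14), $|x_s|\le R$ on $[T/2,S]$ for a constant $R$. By Step 3, $x_s$ lies in a fixed compact subset of $K$ for $s\in[T/2,T]$. Choose a constant $M$ such that $W>-M$ on that subset and
$$
M>R^2(|v|+R)\max_n|\phi_n|-W(v).
$$
The set $\mathcal C=\{x\in K:|x|\le R,\ W(x)\ge-M\}$ is compact by Lemma A.2. Let $S'\le\infty$ be the first time after $T$ at which $W(x_s)=-M$. While $x_s\in\mathcal C$, we have $\beta\ge c\ell>20\rho\sqrt J$. Therefore (11) holds up to and including $S'$.

*Claim.* Let $t=t_\tau\in[T,S']$ be finite. Every subsequence has a further subsequence along which
$$
x_t\to x\in\mathcal C,\qquad Q_t\to\mathcal Q(x),\qquad\ell(x_t-x_{t-1})\to\mathcal Q(x)\Big(\sum_n\bar\lambda_n\phi_n-x\Big)
$$
for some $\bar\lambda\in\mathcal L(x)$.

To prove the claim, work on $[T/2,S']$. There $\lambda$ is bounded by (12), and $Q$ is bounded by (9). The matrix $Q^{-1}$ is bounded at time $T/2$ by (a), and afterwards by (8). Also $Ja_n\le CJ\rho^2/\ell^2\to0$, so $a_n/h_n\to1$ uniformly. By (8), $Q$ is uniformly Lipschitz and $|\dot x|\le C/\ell$.

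Shift the time $t$ to zero. Along a subsequence, on compact subsets of $(-\infty,0]$, the path $x$ converges uniformly to a constant, $Q$ converges uniformly, and $\lambda$ converges weak-$*$ in $L^\infty$. Use the same letters for the limits. By (8),
$$
\frac d{ds}Q^{-1}=\sum_n\lambda_n\phi_n\phi_n^{\rm T}-Q^{-1}\qquad\text{almost everywhere}.
$$
By (9), $Q_s$ satisfies (3), and $\lambda_n(s)=0$ for almost every $s$ at which the $n$th constraint is strict.

Put $B_s=\mathcal Q(x)Q_s^{-1}$ and $\Delta=\operatorname{tr}B-\log\det B-D\ge0$. Then
$$
\dot\Delta=\sum_n\lambda_n\big(|\phi_n|^2_{\mathcal Q(x)}-|\phi_n|^2_Q\big)-\Delta-\log\det B\le-\Delta.
$$
Indeed, the sum is nonpositive because only active constraints contribute, and $\det B\ge1$ by maximality of $\mathcal Q(x)$. Since $\Delta$ is bounded on $(-\infty,0]$, it vanishes identically. Thus $Q\equiv\mathcal Q(x)$, and $\lambda(s)\in\mathcal L(x)$ almost everywhere. Integrating the first equation of (8) over $[-1,0]$ proves the claim, with $\bar\lambda=\int_{-1}^0\lambda$.

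**Step 5: proof of (b).** Suppose that $S'<\infty$ along a subsequence, and apply the claim with $t=S'$. Since $W(x_{t-1})>W(x_t)$, inequality (5) gives
$$
\langle\mathcal Q(x_t)^{-1}x_t,\,x_t-x_{t-1}\rangle<0.
$$
Multiplying by $\ell$ and passing to the limit gives $\sum_n\bar\lambda_n\langle\phi_n,x\rangle\le|x|^2\le R^2$. By (4), it follows that $|\mathcal Q(x)^{-1}x|\le R^2\max_n|\phi_n|$. As $W(x)=-M$, inequality (5) now gives
$$
W(v)\le-M+R^2(|v|+R)\max_n|\phi_n|.
$$
This contradicts the choice of $M$. Hence $S'=S=\infty$ for large $\tau$. The bounds in (b) were obtained in Step 4. The uniform convergence follows because the times $t_\tau$ in the claim are arbitrary.

**Step 6: proof of (c).** For $N=D$, the limiting increment in the claim is $-\mathcal Q(x)\nabla U(x)$. Hence, along the same subsequence,
$$
\ell\big(U(x_t)-U(x_{t-1})\big)\to-|\nabla U(x)|^2_{\mathcal Q(x)}.
$$
Fix $\eta>0$. On $\mathcal C\cap\{U\ge\min U+\eta\}$, the right side is at most $-2c_\eta<0$. Since the times are arbitrary, for large $\tau$ and all $t\ge T$ we have
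$$
U(x_t)\le\max\{\min U+\eta,\ U(x_{t-1})-c_\eta/\ell\}.
$$
Iteration gives $U(x_t)\le\min U+\eta$ for all $t\ge C_\eta\ell$. As $U$ is $1$-strongly convex, $|x_t-x_{\rm har}|^2\le2\eta$ at those times. ∎

### C.4. Large ensembles

*Proof of Theorem 3.4.* Put $\delta=\tau\sqrt{\log J/J}$. By increasing the constant in the hypothesis, we can make $\delta L^2$ as small as needed. Work on the event of Lemma A.4. Let $a_n^q,h_n^q$ be the analogues of $a_n,h_n$ under $q_s$. Then
$$
|a_n-a_n^q|\le C\delta/\tau,\qquad|h_n-h_n^q|\le C\frac\delta\tau\Big(\sqrt{h_n^q}+\frac\delta\tau\Big)\le C\delta(h_n^q+\tau^{-2}).
$$
The second bound gives $\pm(H-q_s[\nabla^2V])\preceq C\delta\,q_s[\nabla^2V]$.

By (13), $P_s\preceq2\tau^2I$ for $s\ge\log2$. This holds for all $s\ge0$ if it holds initially. At these times, $\hat g=P^{1/2}g$ and $\hat H=P^{1/2}HP^{1/2}$ satisfy
$$
|\hat g-\hat g^q|\le C\delta,\qquad\|\hat H-\hat H^q\|_{\rm Fr}\le C\delta(1+\Gamma).
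$$
The derivatives of $F$ with respect to $m$ and $P$ are $q[\nabla V]$ and $\frac12(q[\nabla^2V]-\Lambda)$. By (2),
$$
\dot{\mathcal E}=-\langle\hat g^q,\hat g\rangle-\tfrac12\operatorname{tr}\big((\hat H^q-I)(\hat H-I)\big)\le-\tfrac14\Gamma^2+C\delta^2.
$$
Lemma A.5 turns this into
$$
\dot{\mathcal E}\le-c\min\{L^{-4},\mathcal E/L\}+C\delta^2.\tag{15}
$$
Starting from a value $\mathcal E_0$, the excess $\mathcal E$ reaches $[0,L^{-3}]$ within time $CL^4\mathcal E_0$ and stays there. Since $\delta^2\ge1/J$, after a further time $CL\log J$ it stays below $CL\delta^2$. The second part of Lemma A.5 gives ${\rm KL}(q_s\|\nu_*)\le CL^2\delta^2$. ∎

### C.5. Intermediate ensembles

*Proof of Proposition 3.6.* Constants may depend on $\alpha,\gamma,x$. Write $\theta^j=m+pz^j$ with $p>0$ and $z^1<\dots<z^J$. The flow is
$$
\dot m=p^2(a-m/\tau^2),\qquad\dot p=\tfrac12p\big(1-p^2(h+\tau^{-2})\big).
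$$
Let $k=\lfloor xJ\tau^{\gamma-2}\rfloor$, so that $k\to\infty$. With probability tending to one,
$$
r:=-z^{k+1}\asymp\sqrt L,\qquad\min\{z^{k+1}-z^k,\ z^{k+2}-z^{k+1}\}\ge\frac c{kL}.\tag{16}
$$
To see this, represent the Gaussian draws as quantiles of uniform variables. With probability tending to one, the three uniform order statistics involved lie in $[k/(2J),2k/J]$, and their two spacings exceed $1/(J\sqrt L)$. The Gaussian density at these quantiles is at most $Ck\sqrt L/J$. Empirical standardization changes distances by a factor $1+o(1)$.

Use the coordinates $m$ and $u=\theta^{k+1}=m-rp$, and consider the rectangle
$$
|Jm/\tau^2-k|\le1,\qquad1\le u\le3L.
$$
On it, $m=(x+o(1))\tau^\gamma$ and $p\asymp\tau^\gamma/\sqrt L$. In particular, $J/p^2\to0$ and $p/\tau\to0$. By (16), every other particle is at distance at least $c\tau^{2-\alpha}L^{-3/2}$ from zero, and exactly $k$ are negative. Up to errors smaller than every power of $1/\tau$, also in first derivatives,
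$$
Ja=k+\sigma(-u),\qquad Jh=\sigma'(u).
$$
The function $m/\tau^2-a$ therefore has opposite signs on the two sides where $m$ is extremal. The function $h+\tau^{-2}-p^{-2}$ is positive at $u=1$ and negative at $u=3L$. By the Poincaré–Miranda theorem they have a common zero, which is an equilibrium.

At this equilibrium, put $w=p^2h=1-p^2/\tau^2\in(0,1)$ and $\omega=\tanh(u/2)>0$. Since $\sigma''(u)=-\omega\sigma'(u)$, the Jacobian in $(m,p)$ is, up to errors of the same kind,
$$
\begin{pmatrix}-1&rw\\ \frac12pw\omega&-1-\frac12prw\omega\end{pmatrix}.
$$
Its trace is at most $-2$, and its determinant is $1+\frac12prw\omega(1-w)\ge1$. The equilibrium is exponentially stable.

Finally, (16) has probability $1-o(1)$ uniformly over the integers $k\in[J/\tau,2J/\tau]$. By Markov's inequality, with probability tending to one it holds for at least $J/(2\tau)$ of them. The resulting equilibria have different numbers of negative particles, so they are distinct. ∎
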